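# Sharp Threshold for Stable Recovery of a Haar-Evolved Operator from its Schmidt Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Haar random dynamics, all traceless local operators acquire the same local-operator entanglement (LOE) at leading order. We ask what is left of such an operator when its Schmidt decomposition is truncated, and whether the truncation can be undone. We work in the limit of large dimension $D$, with two subsystems of comparable dimension and a fixed fraction of the Schmidt terms retained. We prove that truncation shrinks the operator and adds freely independent semicircular noise. We then find a sharp bond dimension, set by the eigenvalue degeneracies of the initial operator. At and above it, an explicit iteration recovers the evolved operator to arbitrary accuracy in normalized Hilbert–Schmidt norm, using only the truncation and the initial spectrum. Below it, the error of every estimator stays bounded away from zero if the data carry Gaussian noise of any fixed strength, however small. For a Pauli operator and the half-chain cut the threshold is $(1-1/\sqrt2)D$, where 31% of the weight has been discarded.

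---

*Introduction.—* The LOE is the entanglement of a Heisenberg operator viewed as a state on a doubled space [1]. It controls the error made when the operator is truncated to a matrix-product operator (MPO) [2]. Dowling and Pappalardi computed it for Haar dynamics [3] (see also Ref. [4]). For traceless operators they found the Page curve of a random state, with the initial operator entering only through finite-size corrections. They contrasted this with higher-order out-of-time-ordered correlators (OTOCs), which depend on its higher free cumulants at leading order.

The identity of the initial operator must therefore be stored in the Schmidt operators rather than in the Schmidt values. How much of it survives truncation? And is the discarded weight actually lost?

Let $\mathcal H=\mathcal H_A\otimes\mathcal H_B$ have factors of dimensions $a\le b$. Write $D=ab$ and $\langle\cdot\rangle=\mathrm{tr}[\cdot]/D$. Let $O$ be a fixed local Hermitian operator with $\langle O\rangle=0$ and $\langle O^2\rangle=1$. Its eigenvalue distribution $\mu$ gives weights $p_1,p_2,\dots$ to finitely many values $o_1>o_2>\cdots$, independently of $D$. For Haar random $U$, take the Schmidt decomposition of $O_U=U^\dagger OU$ with Hermitian factors and keep its $\chi$ largest terms,

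$$O_U=\sum_{i\le a^2}s_i\,A_i\otimes B_i,\qquad T:=\sum_{i\le\chi}s_i\,A_i\otimes B_i .\tag{1}$$

Throughout,

$$D\to\infty,\qquad a^2/b^2\to\lambda\in(0,1],\qquad \chi/a^2\to\theta\in(0,1).\tag{2}$$

The retained weight $f:=\lim\mathbb E\langle T^2\rangle$ depends only on $\lambda$ and $\theta$.

In this work we first show that

$$T=f\,O_U+\sqrt{f(1-f)}\;S,\tag{3}$$

where $S$ is asymptotically semicircular and free from $O_U$. Our main result is that $O_U$ can be stably recovered from $T$ and $\mu$ if and only if

$$\beta:=(1-\theta)(1-\lambda\theta)\;\le\;q:=\sum_jp_j^2 .\tag{4}$$

Here "stably" means that the error tends to zero with the strength of the noise on the data, the limit $D\to\infty$ being taken first. At the half-chain cut, the critical bond dimension is $\chi_c=(1-\sqrt q)D$. The number $1-q$ is Voiculescu's free entropy dimension of $O$ [5].

The Schmidt values in Eq. (1) are covered by Ref. [3]. Related work treats realigned Wishart matrices [6] and partial transposes of invariant matrices [7]. Reference [2] bounds truncation errors in a model where the Schmidt operators are postulated to be independent, whereas Eq. (3) concerns the true ones. Recovery thresholds given by a dimension are known for random linear measurements of vectors [8] and of extensive-rank matrices [9]. Our iteration has the form of vector approximate message passing [10], with the spectral denoiser of Ref. [11].

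The usual analyses of such algorithms, including those with spectral nonlinearities [12], use a measurement matrix independent of the signal. Here the measured subspace is a function of the signal itself, and there is no other randomness. The next section supplies a replacement for that independence.

*Wick Networks and their Two Products.—* For a sequence of random matrices $F$, set

$$\|F\|^2:=\limsup_{D\to\infty}\mathbb E\,\mathrm{tr}[F^\dagger F]/D .$$

We identify $F$ and $F'$, and write $F\simeq F'$, when $\|F-F'\|=0$. Constants $C$ depend only on $\mu,\lambda,\theta$. Let $G_1,G_2,\dots$ be independent GUE matrices on $\mathcal H$ with $\mathbb E\langle G_i^2\rangle=1$.

The realignment $R(F)$ is the $a^2\times b^2$ coefficient matrix of $F$ in orthonormal Hermitian operator bases of $A$ and $B$. It is real when $F$ is Hermitian, and its singular value decomposition is the Schmidt decomposition of $F$. There are thus two ways to multiply:

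- **Product I** is the ordinary product of operators.
- **Product II** is the product of realignments and their adjoints. We view $R(F)$ as the upper right block of a square matrix of size $a^2+b^2$.

For $\ast\in\{\mathrm I,\mathrm{II}\}$, let $\mathcal A_\ast$ be the von Neumann algebra generated by the large-$D$ limits $g_1,\dots,g_k$ of $G_1,\dots,G_k$ under product $\ast$. Its trace is $\tau=\lim\mathbb E\,\mathrm{tr}/D$. In $\mathcal A_{\rm I}$ the $g_i$ are free semicircular elements [13]. In $\mathcal A_{\rm II}$, which also contains the two block projections, they are limits of independent rectangular Gaussian matrices.

**Proposition 1.** There is a Hilbert space $\mathcal F=\mathcal F_0\oplus\mathcal F_{\rm I}\oplus\mathcal F_{\rm II}$ of sequences of random operators, orthogonal to $\mathbb 1$ and with $G_i\in\mathcal F_0$, that has the following property. Let $Z_1,\dots,Z_k\in\mathcal F$ be Hermitian, orthonormal, and orthogonal to $\mathcal F_\ast$. Then there is an isometry $J$ from $L^2(\mathcal A_\ast)$ to sequences of random matrices, with $Jg_i=Z_i$ (realigned if $\ast=\mathrm{II}$). It respects the unit, adjoints and blocks, and:

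1. For self-adjoint $y$ and Lipschitz $\varphi$, we have $J\varphi(y)\simeq\varphi(Jy)$. If $\varphi$ is also bounded, then $J(\varphi(y)y')\simeq\varphi(Jy)\,Jy'$ for all $y'$.
2. $\mathrm{tr}[Jy]/D\to\tau(y)$ in mean square.
3. For product I, the range of $J$ lies in $\mathrm{span}(\mathbb 1,Z_1,\dots,Z_k)\oplus\mathcal F_{\rm I}$. For product II, its upper right blocks are realignments of elements of $\mathrm{span}(Z_1,\dots,Z_k)\oplus\mathcal F_{\rm II}$.

In words, the nonlinear part of anything computed with one product behaves as a fresh Gaussian matrix for the other product. The proof is in Apps. A and B. A basis of $\mathcal F$ is given by Wick-ordered tensor networks, and $\mathcal F_\ast$ is spanned by those that factorize under product $\ast$. The key point is that no basis network factorizes in both ways. Nearly orthogonal diagram bases are used in Refs. [14, 15], and counting loops by cuts follows the theory of random tensor networks [16].

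*Truncation as Free Noise.—* We realize $O_U$ by replacing the ordered eigenvalues of $G_1$ with those of $O$. Let $h$ be the increasing step function that transports the semicircle law to $\mu$. By Wigner's law, $\|O_U-\varphi(G_1)\|^2=\tau[(h-\varphi)^2(g_1)]$ for every real Lipschitz $\varphi$. Hence, for product I and any family with $Z_1=G_1$,

$$O_U\simeq J\,h(g_1),\qquad\text{and}\qquad O_U\in\mathbb RG_1\oplus\mathcal F_{\rm I}.\tag{5}$$

There is no identity component because $O$ is traceless.

It follows that $O_U$ is a valid input for product II. In particular, the spectrum of $(a/b)R(O_U)R(O_U)^\dagger$ tends to the Marchenko–Pastur law $\nu$ of mean one and ratio $\lambda$, in agreement with Ref. [3]. If $x_*$ is defined by $\nu(x>x_*)=\theta$, then $f=\int_{x>x_*}x\,d\nu$.

Below, asymptotic freeness refers to averaged mixed moments of bounded Lipschitz functions.

**Theorem 1.** In the limit (2), the operator $S$ defined by Eq. (3) is asymptotically a standard semicircular element, free from $O_U$. The eigenvalue distribution of $T$ converges in probability to the law $\mu_T$ with free cumulants

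$$\kappa_1=0,\qquad\kappa_2=f,\qquad\kappa_k=f^k\kappa_k(O)\quad(k\ge3).\tag{6}$$

Moreover, $T$ is asymptotically free from any fixed local Hermitian probe $X$ supported on one side of the cut.

*Proof.* Apply Proposition 1 with product II to $Z_1=O_U$. The sharp cutoff is justified in App. B. We obtain $T\in\mathbb RO_U\oplus\mathcal F_{\rm II}$. Since $(T,O_U)=\|T\|^2=f$, the operator $S$ is a unit vector in $\mathcal F_{\rm II}$.

We can therefore apply the proposition with product I to $(G_1,S)$. This gives

$$T\simeq J\big(fh(g_1)+\sqrt{f(1-f)}\,g_2\big),$$

and the first two claims follow because free cumulants add. Probes are treated in App. B. ∎

Clip the eigenvalues of $T$ to a fixed interval containing the support of $\mu_T$. Its OTOCs with such probes then obey the Haar formula recalled in Ref. [3], with the cumulants (6). Every higher cumulant survives truncation, damped by a known factor.

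*Recovery Threshold.—* Equation (3) suggests cleaning the eigenvalues of $T$, restoring the known Schmidt terms, and repeating. We need two ingredients.

First, let $P$ and $Q$ project onto the column and row spaces of $R(T)$. Define

$$\Pi F:=R^{-1}\big(P^\perp R(F)\,Q^\perp\big).$$

This orthogonal projection is known from $T$, and $O_U=T+\Pi O_U$. Its range is asymptotically a fraction $\beta$ of operator space.

Second, let $y=x+z$, where $x$ has law $\mu$ and $z$ is a free semicircular element of variance $v>0$. We use the following standard facts [17, 18]. The law of $y$ has a continuous density $\rho_v$. Its Cauchy transform $\mathcal G$ extends continuously to the real line and satisfies

$$\mathcal G(\zeta)=\sum_j\frac{p_j}{\omega(\zeta)-o_j},\qquad\omega(\zeta)=\zeta-v\,\mathcal G(\zeta).\tag{7}$$

With $\xi_v:=2\,\mathrm{Re}\,\mathcal G$ on the real line, the conditional expectation of the noise and the free Fisher information are

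$$E[z\,|\,y]=v\,\xi_v(y),\qquad\Phi_v:=\int\xi_v^2\,\rho_v=\frac{4\pi^2}{3}\int\rho_v^3 .\tag{8}$$

In App. C we prove one inequality for each ingredient:

$$\eta:=\frac1{1-f}-\frac1\beta>0,\qquad\qquad v\,\Phi_v\ge q\quad\text{for all }v>0.\tag{9}$$

The iteration starts from $F_0=0$ and $u_0=1$. With $c_t=(1+\eta\beta u_t)^{-1}$, it reads

$$\begin{aligned}Y_t&=\frac{T+c_t(\Pi F_t-\beta F_t)}{1-\beta c_t},&\qquad \frac1{v_t}&=\frac{1-\beta}{\beta u_t}+\eta,\\ F_{t+1}&=Y_t-\frac{\xi_{v_t}(Y_t)}{\Phi_{v_t}},&u_{t+1}&=\frac1{\Phi_{v_t}}-v_t .\end{aligned}\tag{10}$$

Each round costs a few matrix products and one diagonalization.

To define stability, let $\mathcal E_D(\sigma)$ be the least value of $\mathbb E\langle(O_U-\hat O)^2\rangle$ over all measurable functions $\hat O$ of the noisy truncation $T_\sigma:=T+\sigma G_2$.

**Theorem 2.** Consider the limit (2).

(a) If $\beta\le q$, then for every fixed $t\ge1$,

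$$\lim_{D\to\infty}\mathbb E\langle(O_U-F_t)^2\rangle=u_t\le\min\{r^t,\,C/t\},\qquad r:=\frac{\beta(1-q)}{q(1-\beta)}\le1 .\tag{11}$$

Moreover, $\lim_{\sigma\to0}\limsup_D\mathcal E_D(\sigma)=0$.

(b) If $\beta>q$, there is $c>0$ such that $\liminf_D\mathcal E_D(\sigma)\ge c$ for every $\sigma>0$.

In App. D we use Proposition 1 to show that $Y_t$ is $O_U$ plus free semicircular noise of variance $v_t$, and that $F_t$ has squared error $u_t$. The second inequality in (9) gives $u_{t+1}\le v_t(1-q)/q$. Therefore

$$\frac1{u_{t+1}}\ge\frac1{r\,u_t}+\frac{q\,\eta}{1-q},\tag{12}$$

which implies Eq. (11). Stability is also proved in App. D, and part (b) in App. E.

*Discussion.—* Operators of Schmidt rank $\chi$ have about $(1-\beta)D^2$ parameters, and the unitary orbit of $O$ has $(1-q)D^2$. The threshold (4) is where these counts meet. Schmidt truncation, which makes no use of $\mu$, thus wastes no extensive number of parameters. Whenever stable recovery is possible at all, the iteration (10) succeeds.

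For a Pauli operator, $q=1/2$. At the half-chain cut this gives $\chi_c\approx0.293\,D$ and $f\approx0.687$. On an open chain with an even number of qubits, every other bond has rank at most $D/4<\chi_c$. So $T$ is the best MPO approximation with bond dimension $\chi_c$. It misses 31% of the weight, yet it determines $O_U$ to arbitrary accuracy as $D\to\infty$. For $O\propto\sigma^z_1+2\sigma^z_2$ the leading Page curve is the same, but $\chi_c=D/2$. In both cases the cost remains exponential in the number of sites.

This refines the distinction between simulability and higher-order correlations drawn in Ref. [3]. The error of the truncated operator is universal, but the bond dimension at which information is lost is not. No finite list of free cumulants determines it. Indeed, for $n\ge2$ the uniform law on the $n$ points $\sqrt2\cos[(2j-1)\pi/2n]$ has $q=1/n$, while its first $2n-1$ moments equal those of the arcsine law.

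*Outlook.—* Our errors are measured in normalized Hilbert–Schmidt norm, so they do not exclude outlying eigenvalues of $T$. Theorem 2(b) is uniform in $\sigma$, but it does not cover data whose precision grows with $D$. The exact optimal error below threshold also remains open. Natural extensions are truncation at several bonds at once, and Hamiltonian dynamics in place of Haar dynamics. Finally, the spectrum of a Heisenberg operator is known at all times, so the cleaning step could be tested inside MPO time evolution.

---

# Supplemental Material

## Appendix A: Factorization and Multiplication of Networks

Each $G_i$ is a tensor with four legs: a ket and a bra of each color $A$, $B$. A *network* $N$ consists of:

- a finite set $V$ of vertices, each labeled by some $G_i$;
- four external legs, divided into a left pair and a right pair;
- a pairing of all legs into *strands*, respecting color and orientation.

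For product I, the left pair consists of the two kets and the right pair of the two bras. For product II, each pair is a ket and a bra of one color. A network has *operator type* if its external legs are those of an operator on $\mathcal H$. It can then be read in both ways, with $A$ on the left for product II.

The product $NN'$ glues the right pair of $N$ to the left pair of $N'$. The mirror $N^*$ exchanges left with right and kets with bras.

Let $W(N)$ be the matrix obtained by contracting $N$ and Wick ordering its entries, so that $W(N)^\dagger=W(N^*)$. Networks with different numbers of vertices are orthogonal. If both have $n$ vertices, Wick's theorem gives

$$\mathbb E\,\mathrm{tr}[W(N)^\dagger W(N')]=D^{-n}\sum_\pi a^{L_A}b^{L_B}.\tag{A1}$$

The sum is over label-preserving bijections of vertices, and $L_A,L_B$ count closed loops of each color. Each network has $2n+2$ strands. Hence $L_A+L_B\le2n+2$, with equality exactly when $\pi$ is an isomorphism. Since $a$ and $b$ are of order $\sqrt D$, every $\|W(N)\|$ is finite.

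For $\Lambda\subseteq V$, let $\partial\Lambda$ count the strands leaving $\Lambda$, including those to external legs. Call $N$ *admissible* if $V\neq\emptyset$ and $\partial\Lambda\ge4$ for all nonempty $\Lambda$. Then each external leg is attached to a vertex, and each vertex is connected to an external leg. The four legs of a vertex are distinguishable, so an isomorphism between admissible networks is unique if it exists.

An operator-type network has $n+1$ strands of each color. By Eq. (A1), the $W(N)$ with $N$ admissible and of operator type are therefore orthonormal in the limit. For admissible $N$ of square shape, the trace closes $N$ into a graph with $2n$ strands. The same count gives

$$\mathbb E\,|\mathrm{tr}\,W(N)|^2=O(1).\tag{A2}$$

An admissible network is *composite* if it is a product of two admissible networks, and *prime* otherwise. Let $\mathrm{cut}(\Lambda)$ count the strands that separate $\Lambda$ and the left pair from $V\setminus\Lambda$ and the right pair.

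**Lemma A1.** Let $N$ be admissible.

(a) We have $\mathrm{cut}(\Lambda)\ge2$. For $\emptyset\ne\Lambda\ne V$, equality holds exactly when $N=N'N''$ with admissible factors and $N'$ has vertex set $\Lambda$.

(b) Products of admissible networks are admissible, and $N$ factorizes uniquely into primes.

(c) If $N$ has operator type, it is not composite for both products.

*Proof.* (a) Clearly $\mathrm{cut}(\emptyset)=\mathrm{cut}(V)=2$. Otherwise, let $e$ strands join $\Lambda$ to $V\setminus\Lambda$. Then $8\le\partial\Lambda+\partial(V\setminus\Lambda)=2e+4$, so $\mathrm{cut}(\Lambda)\ge e\ge2$. Equality means that $e=2$, the left pair is attached to $\Lambda$, and the right pair to its complement.

For each color, as many ket legs as bra legs leave $\Lambda$. The two connecting strands therefore form a pair of the kind allowed for the given product. Both factors inherit admissibility.

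(b) A set meeting both factors of a product has boundary at least $4+4-2\cdot2=4$, so products are admissible.

Call $\Lambda$ a *prefix* if $\emptyset\neq\Lambda\ne V$ and $\mathrm{cut}(\Lambda)=2$. A prefix has $\partial\Lambda=4$. For any two vertex sets,

$$\partial(\Lambda\setminus\Lambda')+\partial(\Lambda'\setminus\Lambda)=\partial\Lambda+\partial\Lambda'-2e',\tag{A3}$$

where $e'$ counts strands from $\Lambda\cap\Lambda'$ to the outside of $\Lambda\cup\Lambda'$. If two prefixes share an external leg, the right side is at most $6$. By admissibility one of the two differences is then empty, so the prefixes are nested.

The prefixes for a given product thus form a chain. A set lying strictly between two prefixes is itself a prefix exactly when it is a prefix of the factor between them. A prime factorization must therefore use the whole chain, and it is unique.

(c) A prefix for product I carries the external $A$ ket and $B$ ket, and no other external leg. A prefix for product II carries only the $A$ ket and $A$ bra. They share an external leg but cannot be nested, which contradicts Eq. (A3). ∎

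**Lemma A2.** Fix a product. Let $N$ be prime, with left and right dimensions $d_l$ and $d_r$. For any compatible network $N'$, the matrix $W(N)W(N')$ is a finite combination of matrices $W(N'')$ with bounded coefficients. If $N'=N_1\cdots N_k$ with all $N_i$ prime, then

$$W(N)W(N')=W(NN')+\sqrt{d_r/d_l}\;\delta_{N^*,N_1}\,W(N_2\cdots N_k)+\mathrm{Err}.\tag{A4}$$

Here Err is such a combination with coefficients $O(D^{-1/2})$, and the empty product is the identity.

*Proof.* By Wick's theorem, the product is a sum over contractions of a set $\Lambda$ of $\ell$ vertices of $N$ with $\ell$ vertices of $N'$. Each term equals $D^{-\ell}a^{L_A}b^{L_B}W(N'')$, where $N''$ is the remaining network.

Every loop alternates between strands of $N$ and of $N'$. It can only use strands of $N$ with both ends on $\Lambda$ or the right pair. The number of these is

$$\tfrac12\big[4\ell+2-\mathrm{cut}(V\setminus\Lambda)\big]\le2\ell .$$

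So the coefficient is bounded, and it is $O(D^{-1/2})$ unless there are exactly $2\ell$ loops.

The term $\ell=0$ is $W(NN')$. Suppose that $\ell\ge1$ and there are $2\ell$ loops. Then $\mathrm{cut}(V\setminus\Lambda)=2$, which forces $\Lambda=V$ because $N$ is prime. Also, each loop consists of one strand from each network. Thus $N'$ begins with a copy of the prime $N^*$. By Lemma A1 this copy is $N_1$, and the contraction is unique. Counting the strands of each color gives the coefficient $\sqrt{d_r/d_l}$. ∎

## Appendix B: Proof of Proposition 1

Bounded sequences modulo null sequences form a Banach space under $\|\cdot\|$. Let $\mathcal F$ be the closed span of the $W(N)$ with $N$ admissible and of operator type. Let $\mathcal F_\ast$ be spanned by the networks that are composite for product $\ast$, and $\mathcal F_0$ by the rest. Lemma A1(c) makes these three subspaces orthogonal. Each is closed under taking operator adjoints. The hypothesis of the proposition says that the $Z_i$ lie in the closed span of the primes for product $\ast$.

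**Polynomials.** Extend $(N_1,\dots,N_n)\mapsto W(N_1\cdots N_n)$ multilinearly from primes to define *Wick words* in the $Z_i$. For product II, the letters alternate between realignments and their adjoints. By unique factorization and Eq. (A1), the norm of a Wick word is the product of the norms of its letters, up to a constant depending on $\lambda$. Wick words are therefore continuous in their letters.

First let the $Z_i$ be finite combinations of primes. Repeated use of Eq. (A4) expands any polynomial $\mathsf p(Z)$ in Wick words. The errors stay $O(D^{-1/2})$ by the first part of Lemma A2. The coefficients of the expansion depend only on the inner products of the $Z_i$, so they are the same as for $Z_i=G_i$.

By Eq. (A2), it follows that $\mathrm{tr}[\mathsf p(Z)]/D\to\tau(\mathsf p(g))$ in mean square. Thus $J:\mathsf p(g)\mapsto\mathsf p(Z)$ extends to an isometry with property 2. Property 3 holds because Wick words of length at least two are combinations of composite networks.

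For polynomial $y$ and $y'$, all moments of $y(Z)$ converge to those of a compactly supported law. Approximate $\varphi$ by polynomials on that support. Hölder's inequality then gives property 1.

**Limits.** We use two continuity facts, which also hold in $L^2(\mathcal A_\ast)$.

- For Hermitian $Y,Y'$, we have $\|\varphi(Y)-\varphi(Y')\|\le\mathrm{Lip}(\varphi)\,\|Y-Y'\|$.
- Suppose the $B_n$ are uniformly bounded in operator norm and $\|B_n\|\to0$. If $F$ is a norm limit of sequences with bounded fourth moments, then $\|B_nF\|\to0$. To see this, approximate $F$ and apply Hölder's inequality.

These facts extend property 1 to all $y$ and $y'$. A general family $Z$ is a limit of Hermitian orthonormal families of finite combinations, by Gram–Schmidt. The corresponding isometries converge on polynomials, by continuity of Wick words, and hence everywhere. The same two facts show that all three properties pass to the limit. ∎

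**The sharp cutoff.** Take product II with $Z_1=O_U$. By properties 1 and 2, the spectrum of $(a/b)R(O_U)R(O_U)^\dagger$ converges to $\nu$ in probability. Since $x_*>0$ and $\nu$ has no atoms, $P$ and $Q$ are norm limits of uniformly bounded Lipschitz functions of $|R(O_U)^\dagger|$ and $|R(O_U)|$. By the second continuity fact, multiplication by $P$ or $Q$ corresponds under $J$ to multiplication by the matching spectral projection in $\mathcal A_{\rm II}$.

**Probes.** Let $N_1,\dots,N_k$ be prime for product I. Expand

$$\mathbb E\langle W(N_1)X^{n_1}\cdots W(N_k)X^{n_k}\rangle$$

over pairings of vertices. Each term is its nonnegative weight at $X=\mathbb 1$, multiplied by bounded normalized traces of powers of $X$.

Consider the pairings that match whole networks with their mirrors in a non-crossing pattern. Each has weight one. By Eq. (A4) they exhaust the limit at $X=\mathbb 1$, so all other weights tend to zero. The surviving terms are evaluated by repeatedly replacing $W(N)X^nW(N^*)$ with $\langle X^n\rangle\mathbb 1$. This is the moment formula for a semicircular system free from $X$ [13].

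Finally, $T$ is a norm limit of Hermitian polynomials in such primes. The approximations above give the last claim of Theorem 1.

## Appendix C: The Two Inequalities

**Discarded weight.** On its support, the Marchenko–Pastur law satisfies

$$x=1-\lambda+2\lambda\;\mathrm{p.v.}\!\int\frac{x}{x-x'}\,d\nu(x').$$

Integrate against $\nu$ over $x<x_*$. By symmetry, the region $x'<x_*$ contributes $(1-\theta)^2/2$ to the double integral. The region $x'>x_*$ contributes a strictly negative amount. Hence

$$1-f<(1-\lambda)(1-\theta)+\lambda(1-\theta)^2=\beta,$$

which says that $\eta>0$.

**Fisher information.** The link between $v\Phi_v$ at small $v$ and the free entropy dimension is familiar [5, 18]. We need a bound at every $v$.

Fix a real $y$ with $\rho:=\rho_v(y)>0$. Then $\mathrm{Im}\,\omega(y)=\pi v\rho$. Put $\phi_j=\arg(\omega(y)-o_j)\in(0,\pi)$. In the upper half-plane,

$$\int\log(\zeta-y')\,\rho_v(y')\,dy'=\sum_jp_j\log(\omega(\zeta)-o_j)+\frac v2\,\mathcal G(\zeta)^2 .$$

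Indeed, by Eq. (7) both sides have derivative $\mathcal G$, and their difference vanishes at infinity. Take imaginary parts of this identity and of Eq. (7) at $\zeta=y$. Using $\pi v\rho\,\mathrm{Re}\,\mathcal G=\sum_jp_j\sin\phi_j\cos\phi_j$, we find

$$\alpha:=\int_y^\infty\rho_v=\sum_jp_j\alpha_j,\qquad\pi^2v\rho^2=\sum_jp_jK(\alpha_j).\tag{C1}$$

Here $\alpha_j=(\phi_j-\sin\phi_j\cos\phi_j)/\pi$, and $K$ is defined on $[0,1]$ by

$$K\big((\phi-\sin\phi\cos\phi)/\pi\big)=\sin^2\phi .$$

Since $K'=\pi\cot\phi$, the function $K$ is concave. It vanishes at both endpoints, and $\int_0^1K=3/4$. The ordering of the $o_j$ gives $\alpha_1\ge\alpha_2\ge\cdots$.

Apart from finitely many values of $\alpha$, we can write $\alpha=p_1+\dots+p_{k-1}+p_ks$ with $0<s<1$. There are two cases.

- If $\alpha_k\le s$, concavity gives $K(\alpha_j)\ge\alpha_jK(s)/s$ for $j\ge k$. Also $\sum_{j\ge k}p_j\alpha_j\ge p_ks$.
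- If $\alpha_k>s$, concavity gives $K(\alpha_j)\ge(1-\alpha_j)K(s)/(1-s)$ for $j\le k$. Also $\sum_{j\le k}p_j(1-\alpha_j)\ge p_k(1-s)$.

In both cases Eq. (C1) yields $\pi^2v\rho^2\ge p_kK(s)$. Therefore

$$v\Phi_v=\frac43\int_0^1\pi^2v\rho^2\,d\alpha\ge\frac43\sum_kp_k^2\int_0^1K=q .\qquad∎$$

## Appendix D: Errors of the Iteration

For use in App. E, we allow noise $\sigma\in[0,1]$ and side information $H_\gamma:=\sqrt\gamma\,O_U+G_3$ with $\gamma\ge0$. Let $\mathcal E_D(\sigma,\gamma)$ be the least mean squared error given $(T_\sigma,H_\gamma)$, and put $M(\sigma,\gamma)=\limsup_D\mathcal E_D(\sigma,\gamma)$. The *error* of an estimate $\hat O$ is $\|O_U-\hat O\|^2$. All scalar coefficients below are deterministic. Every estimate we construct is therefore a function of the data, and its error is at least $M$.

We alternate between two kinds of Hermitian estimates.

- A *forecast* with error $u$ is an $F\in\mathrm{span}(G_1,G_3)\oplus\mathcal F_{\rm I}$ with $O_U-F\perp F$. For example, $F=0$ is a forecast with $u=1$.
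- A *noisy copy* with variance $v$ is a $Y=O_U+Z$ with $Z\in\mathbb RG_2\oplus\mathcal F_{\rm II}$ and $\|Z\|^2=v$.

**Lemma D1.** From $T_\sigma$ and a forecast with error $u>0$, one obtains an estimate with error $m$, where

$$\sqrt m\le\sqrt{m_0}+C\sigma,\qquad\frac1{m_0}=\frac1{\beta u}+\eta .\tag{D1}$$

If $0<m<u$, one also obtains a noisy copy with $1/v=1/m-1/u$. For $\sigma=0$ we have $m=m_0$, and the construction is the first line of Eq. (10).

*Proof.* Write $F=(1-u)O_U+F'$, where $F'\perp O_U$ and $\|F'\|^2=u(1-u)$. The operators $O_U,F',G_2$ are mutually orthogonal, and orthogonal to $\mathcal F_{\rm II}$. By Proposition 1 we may compute as though their realignments were independent Gaussian matrices. This gives

$$\|\Pi O_U\|^2=1-f,\qquad\|\Pi F'\|^2=\beta u(1-u),\qquad\Pi O_U\perp\Pi F'.$$

For $\sigma=0$, take $\hat O=T+c\,\Pi F$ with $c=m_0/(\beta u)\le1$. Then

$$O_U-\hat O=\frac{m_0}{1-f}\,\Pi O_U-c\,\Pi F'.$$

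This has squared norm $m_0$ and is orthogonal to $T$, $\Pi F$ and $F$.

For $\sigma>0$, replace $T$ by $T_\sigma$, and replace $P^\perp,Q^\perp$ by $\psi(|R(T_\sigma)^\dagger|)$ and $\psi(|R(T_\sigma)|)$. Here $\psi$ is a fixed Lipschitz function with values in $[0,1]$. It equals one at zero and vanishes on the limiting retained singular values.

In $\mathcal A_{\rm II}$, these replacements change each factor by at most $C\sigma$ in $L^2$. The element corresponding to $F$ has operator norm at most $C$. Hence $\hat O$ changes by at most $C\sigma$. Finally, replace $\hat O$ by the orthogonal projection of $O_U$ onto $\mathrm{span}(\hat O,F)$, which cannot increase the error.

In both cases $O_U-\hat O$ is orthogonal to $\hat O$ and $F$, and

$$\hat O\in\mathrm{span}(O_U,F)\oplus\mathbb RG_2\oplus\mathcal F_{\rm II}.$$

Put $Y=(u\hat O-mF)/(u-m)$. Its noise is

$$Z=\frac{m(O_U-F)-u(O_U-\hat O)}{u-m}.$$

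The orthogonality relations give $Z\perp O_U$, $Z\perp F$ and $\|Z\|^2=um/(u-m)$. Hence $Z\in\mathbb RG_2\oplus\mathcal F_{\rm II}$. ∎

**Lemma D2.** From $H_\gamma$ and a noisy copy with variance $v>0$, one obtains a forecast with error $u>0$, where

$$\frac1u\ge\frac{q/v+\gamma}{1-q}.\tag{D2}$$

For $\gamma=0$ the construction is the second line of Eq. (10).

*Proof.* The operators $G_1,Z,G_3$ are mutually orthogonal, and orthogonal to $\mathcal F_{\rm I}$. By Proposition 1 and Eq. (5), we may treat them as free semicircular elements, with $O_U$ a function of the first. Put $w=(1/v+\gamma)^{-1}$ and

$$\tilde Y=w\,(Y/v+\sqrt\gamma\,H_\gamma)=O_U+\tilde Z .$$

Then $\|\tilde Z\|^2=w$ and $Z-\tilde Z\perp\tilde Z$.

The function $\xi_w$ is continuous and vanishes at infinity, so it is a uniform limit of Lipschitz functions. By Eq. (8), the estimate $\hat O=\tilde Y-w\,\xi_w(\tilde Y)$ represents the conditional expectation of $O_U$ given $\tilde Y$. By Eq. (9), its error is

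$$m=w-w^2\Phi_w\le(1-q)\,w .$$

It is positive, because a nonscalar element does not commute with a free semicircular one.

The residual $O_U-\hat O$ is orthogonal to $\hat O$ and $\tilde Y$. By freeness it is also orthogonal to $Z-\tilde Z$, and hence to $Y$. Put $F=(v\hat O-mY)/(v-m)$, so that

$$O_U-F=\frac{v(O_U-\hat O)+mZ}{v-m}.$$

Using $(O_U-\hat O,Z)=-m$ and $(O_U,Z)=0$, we find $F\perp Z$, $O_U-F\perp F$ and $1/u=1/m-1/v$. This proves Eq. (D2). Finally, $F$ is centered and orthogonal to $Z$, so property 3 places it in $\mathrm{span}(G_1,G_3)\oplus\mathcal F_{\rm I}$. ∎

**Proof of Theorem 2(a).** Apply the two lemmas alternately with $\sigma=\gamma=0$. They show that $F_t$ has error $u_t$. Equation (12) then gives Eq. (11).

For stability, suppose that $M(\sigma,0)\ge M_0>0$ for arbitrarily small $\sigma$. For these $\sigma$, every forecast we construct has $u\ge M_0$. When $\sigma$ is small enough in terms of $M_0$, Eq. (D1) then gives $1/m\ge1/(\beta u)+\eta/2$. So Eq. (12) holds with $\eta/2$ in place of $\eta$. This forces $u_t\to0$, a contradiction. ∎

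## Appendix E: Impossibility below the Threshold

Let $\Delta:=\beta-q>0$. We turn an algorithmic upper bound into a lower bound by integrating over side information, as in the area arguments of coding theory [19]. Write $\iota=2I/D^2$ for normalized mutual information.

**Error with side information.** We claim that there is $c_1\in(0,1]$ such that

$$M(\sigma,\gamma)\le\frac\Delta\gamma+\frac{C\sigma}{\sqrt\gamma}\qquad\text{for }0<\gamma\le c_1/\sigma^2 .\tag{E1}$$

We may assume $M>\Delta/\gamma$. Every estimate then has $m>\Delta/\gamma$, so Eq. (D1) gives

$$\sqrt m\le\sqrt{\beta u}+C\sigma\sqrt{\gamma m/\Delta}.$$

For small $c_1$ this implies $m\le\beta'u$, with $\beta'=\beta+C\sigma\sqrt\gamma<1$. The two lemmas now give

$$\frac1{u_{t+1}}\ge\frac{q(1-\beta')}{(1-q)\beta'}\,\frac1{u_t}+\frac\gamma{1-q}.$$

The ratio on the right is less than one. Hence $M\le\limsup_t\beta'u_t\le(\beta'-q)/\gamma$, which is Eq. (E1).

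**Information in the truncation.** Szarek's theorem [20] states that the rank-$\chi$ projections on $\mathbb R^{a^2}$ have a $\sigma$-net in operator norm of size at most $(C/\sigma)^{\chi(a^2-\chi)}$, with $C$ universal. For each projection in the net, the matrices with columns in its range form a space of dimension $\chi b^2$. The unit ball of that space has a $\sigma$-net of size at most $(3/\sigma)^{\chi b^2}$.

Since $\langle T^2\rangle\le1$, the operator $T$ lies within $2\sigma$ of one of $(C/\sigma)^{\chi(a^2+b^2-\chi)}$ fixed operators. Given that operator, the remaining information is at most the Gaussian channel capacity $\frac12D^2\log5$. As $\chi(a^2+b^2-\chi)/D^2\to1-\beta$,

$$\limsup_D\,\iota(O_U;T_\sigma)\le(1-\beta)\log\sigma^{-2}+C .\tag{E2}$$

**Information in the orbit.** In this paragraph $|F|_2^2=\langle F^\dagger F\rangle$ at finite $D$. Let $Y=O_U+\gamma^{-1/2}G_3$, and let $O'$ be the point of the orbit closest to $Y$. Then $O'$ commutes with $Y$, and $|O'-O_U|_2\le2\gamma^{-1/2}|G_3|_2$. Let $e_j$ and $e_j'$ be the spectral projections of $O_U$ and $O'$. Define the orthogonal projections

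$$\mathcal DF=F-\sum_je_jFe_j,\qquad\mathcal D'F=F-\sum_je_j'Fe_j'.$$

By unitary invariance, $\mathbb E[O_U|Y]$ is diagonal in the eigenbasis of $Y$. So $\mathcal D'$ annihilates both it and $Y$, and

$$|O_U-\mathbb E[O_U|Y]|_2\ge|\mathcal D'O_U|_2=\gamma^{-1/2}|\mathcal D'G_3|_2 .$$

The spectral projections are fixed Lipschitz functions of $O_U$ and $O'$. Hence $|(\mathcal D'-\mathcal D)G_3|_2\le C\gamma^{-1/2}\|G_3\|_{\rm op}^2$. Also $\mathbb E|\mathcal DG_3|_2^2=1-q$, and $\|G_3\|_{\rm op}$ has bounded moments. The least mean squared error given $H_\gamma$ alone is therefore at least $(1-q)/\gamma-C\gamma^{-3/2}$.

The I-MMSE identity [21] states that the derivative of $\iota(O_U;H_\gamma)$ in $\gamma$ equals this least error. Thus

$$\iota(O_U;H_\Gamma)\ge(1-q)\log\Gamma-C\qquad(\Gamma\ge1).\tag{E3}$$

**Proof of Theorem 2(b).** The chain rule and the I-MMSE identity, applied conditionally on $T_\sigma$, give

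$$\iota(O_U;H_\Gamma)\le\iota(O_U;T_\sigma)+\int_0^\Gamma\mathcal E_D(\sigma,\gamma)\,d\gamma .$$

Take $\Gamma=c_1/\sigma^2$ and any $\gamma_0\in[1,\Gamma]$. Below $\gamma_0$, bound the integrand by $\mathcal E_D(\sigma)$. Above $\gamma_0$, use Eq. (E1) and the reverse Fatou lemma, which applies because $\mathcal E_D\le1$. Together with Eqs. (E2) and (E3), this gives

$$\Delta\log\Gamma-C\le\gamma_0\liminf_D\mathcal E_D(\sigma)+\Delta\log(\Gamma/\gamma_0).$$

The terms in $\log\Gamma$ cancel, leaving

$$\liminf_D\mathcal E_D(\sigma)\ge\frac{\Delta\log\gamma_0-C}{\gamma_0},$$

with $C$ independent of $\sigma$ and $\gamma_0$. Choose $\gamma_0=e^{(C+1)/\Delta}$. This gives the bound $c=1/\gamma_0$ for all sufficiently small $\sigma$. Since $\mathcal E_D(\sigma)$ is nondecreasing in $\sigma$, the bound holds for every $\sigma>0$. ∎
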